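\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Differential Privacy for Binary Functions via Split Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Oliveira, M\'edard and Sadeghi showed that the boundary values of a differentially private (DP) mechanism for a binary function determine a unique optimal mechanism, and found its closed form when those values are constant. We give a simpler proof of both statements, for every graph of datasets and all privacy parameters.

Splitting a path from the boundary into two pieces gives an affine lower bound on the probability of error. We show that the largest of these bounds is itself a private mechanism, because the two ways of lengthening a split path yield the two privacy inequalities. The closed form then amounts to naming the best split. The proof needs no reduction to a line graph, no piecewise recurrence, and no analysis of which privacy constraint is tight.
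\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS,DR} asks that a randomized answer change little when one person's data changes. For a query with two possible answers, D'Oliveira, M\'edard and Sadeghi \cite{DMS} phrased this as a problem on the graph of datasets, with each vertex colored blue or red according to its true answer. Their main result is that, once a common output distribution is prescribed on the blue datasets having a red neighbor, one $(\epsilon,\delta)$-DP mechanism has the least error at all datasets simultaneously, and this error is an explicit function of the distance to the boundary.

The proof in \cite{DMS} reduces the graph to a line, determines which constraint is tight at each step, shows that the tight constraint changes at most once, and solves two recurrences. Later work treats edge-dependent privacy levels \cite{Het} and more than two outputs \cite{Rainbow,GenRainbow}. The closest work, and the simplest earlier proof we know, is that of Torkamani et al.\ \cite{TESDM}. It avoids the line graph by introducing the best one-step bound
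\[
U(x)=\min\{e^\epsilon x+\delta,\ 1-e^{-\epsilon}(1-x-\delta),\ 1\}
\]
and a companion lower bound. It resolves each into three cases, verifies that they form a so-called suitable pair, proves an extension theorem for such pairs, and computes the iterates of $U$. The same iteration appears in private testing \cite{AS}, partition selection \cite{DVGM} and tight group privacy \cite{DRS}. All these treatments optimize at every edge, and so must follow a piecewise map along a path. Can one optimize just once, at the end?

Take, for instance, a majority vote among seven people, with $e^\epsilon=2$ and $\delta=0$. Suppose that a cautious mechanism announces YES with probability $0.1$ when four people vote YES. With $4+i$ such votes it announces NO with probability at least $1-0.1\cdot2^i$. With all seven, it therefore announces NO with probability at least $(1-0.1\cdot 2^i)/2^{3-i}$. For $i=0,1,2,3$ these bounds are $0.1125$, $0.2$, $0.3$ and $0.2$. The largest, $0.3$, is exactly the optimal error. We prove directly that this always happens.

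\subsection{Summary of Results}

\begin{itemize}
\item Theorem \ref{thm:split} is the lower bound just illustrated.
\item Theorem \ref{thm:opt} shows that the supremum of these bounds is attained, for any feasible boundary values. This gives the existence and uniqueness result \cite[Theorem 2]{DMS}.
\item Theorem \ref{thm:main} identifies the largest bound when the boundary values are constant. This is the main theorem, \cite[Theorem 5]{DMS}. The results of \cite{DMS} on optimal mechanisms for lines, their pullbacks, and balanced mechanisms are consequences of it.
\end{itemize}

The whole proof consists of these three theorems and two short calculations, Lemmas \ref{lem:blue} and \ref{lem:move}. No outside result is used. Some of the ideas are familiar. Theorem \ref{thm:split} applies group privacy \cite{DR} from two datasets to a third, in the spirit of packing arguments \cite{HT}. Extending a function by an extremum of bounds goes back to McShane \cite{McShane}, and is done with the iterates of $U$ in \cite{TESDM}, from which we also take the notion of a boundary-hitting set. What we contribute is the observation that bounds with a single split suffice, and that their supremum can be proved private without finding out which of them is largest.

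\section{Setting}

Let $(\mathcal D,\sim)$ be an undirected graph of datasets, not necessarily finite or connected. We write $\dist$ for its shortest-path distance, which is $\infty$ when there is no path. A true function $f:\mathcal D\to\{1,2\}$ divides $\mathcal D$ into a blue set $B=f^{-1}(1)$ and a red set $R=f^{-1}(2)$. The boundary $\partial B$ consists of the blue datasets with a red neighbor, and $\partial R$ is defined likewise. We identify a mechanism $\mathcal M$ with its probabilities $B_d=\Pr[\mathcal M(d)=1]$ and $R_d=1-B_d$.

Fix $\epsilon\ge0$ and $0\le\delta<1$, and put
\[
\varphi(x)=e^\epsilon x+\delta .
\]
This is an increasing bijection of $\mathbb R$, and $\varphi(x)-x$ is nonnegative and nondecreasing for $x\ge0$. Its iterates are
\begin{equation}\label{eq:iter}
\varphi^i(x)=e^{\epsilon i}x+\delta\,\frac{e^{\epsilon i}-1}{e^\epsilon-1},\qquad i\in\mathbb Z,
\end{equation}
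where the fraction means $i$ if $\epsilon=0$. With two outputs, the usual definition of privacy reads as follows.

\begin{definition}
A mechanism is \emph{$(\epsilon,\delta)$-DP}, or simply \emph{private}, if every ordered pair of neighbors $d\sim d'$ satisfies
\begin{equation}\label{eq:dp}
B_d\le\varphi(B_{d'})\qquad\text{and}\qquad R_d\le\varphi(R_{d'}).
\end{equation}
We call these the blue and the red inequality.
\end{definition}

\begin{definition}
The \emph{error} of a mechanism at $d$ is $R_d$ if $d\in B$, and $B_d$ if $d\in R$. A member of a class of mechanisms is \emph{optimal} if, at every dataset, its error is at most that of every other member.
\end{definition}

A class has at most one optimal member, since the errors determine the mechanism. In the language of \cite{DMS}, that member dominates the class and maximizes every reasonable utility.

\section{Differential Privacy Along Split Paths}

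We use the blue inequality on the first piece of a path and the red inequality on the second. From now on, $i$ and $j$ are nonnegative integers.

\begin{definition}
The \emph{split bounds} of $m\in[0,1]$ are the numbers
\[
F_{i,j}(m)=\varphi^{-j}\bigl(1-\varphi^i(m)\bigr).
\]
\end{definition}

\begin{theorem}\label{thm:split}
If $\dist(s,d)\le i+j$, then every private mechanism satisfies $R_d\ge F_{i,j}(B_s)$.
\end{theorem}

\begin{proof}
Some dataset $c$ is within $i$ steps of $s$ and within $j$ steps of $d$. Chaining the blue inequality from $s$ to $c$, and the red one from $d$ to $c$, gives
\[
1=B_c+R_c\le\varphi^i(B_s)+\varphi^j(R_d).
\]
Unused steps do no harm, as $\varphi(x)\ge x$ for $x\ge0$. Now solve for $R_d$.
\end{proof}

\begin{definition}
Given $S\subseteq\mathcal D$ and values $m=(m_s)_{s\in S}$ in $[0,1]$, the \emph{envelope} of $m$ is
\begin{equation}\label{eq:env}
E_m(d)=\sup\Bigl(\{0\}\cup\bigl\{F_{i,j}(m_s): s\in S,\ \dist(s,d)\le i+j\bigr\}\Bigr).
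\end{equation}
\end{definition}

\section{Optimal Mechanisms}

We first show that the envelope is attained, and then evaluate it. Following \cite{TESDM}, call $S$ \emph{boundary-hitting} if it contains an endpoint of every edge between $B$ and $R$. The case treated in \cite[Theorem 2]{DMS} is $S=\partial B$.\footnote{The printed statement of that theorem omits the word ``optimal'', which its proof and the summary of results in \cite{DMS} supply.}

\begin{theorem}\label{thm:opt}
Let $S$ be boundary-hitting, and call a mechanism admissible if it is private and has $B_s=m_s$ for all $s\in S$. If an admissible mechanism exists, then there is a unique optimal one. It has $R_d=E_m(d)$ for $d\in B$, and $B_d=E_{1-m}(d)$ for $d\in R$.
\end{theorem}

\begin{proof}
Write $E=E_m$. By Theorem \ref{thm:split}, every admissible mechanism has $R_d\ge E(d)$ for all $d$. Since one exists, $E$ takes values in $[0,1]$. Also $E(s)=1-m_s$ on $S$, because $1-m_s\ge E(s)\ge F_{0,0}(m_s)=1-m_s$.

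Let $d\sim d'$, and let $x$ belong to the set in \eqref{eq:env} that defines $E(d)$. We claim that
\begin{equation}\label{eq:claim}
x\le\varphi\bigl(E(d')\bigr)\qquad\text{and}\qquad 1-E(d')\le\varphi(1-x).
\end{equation}
Both are clear if $x\le0$. Otherwise $x=F_{i,j}(m_s)$ with $\dist(s,d')\le i+j+1$, so that $E(d')$ is at least $F_{i,j+1}(m_s)$ and at least $F_{i+1,j}(m_s)$. The claim now follows from
\[
x=\varphi\bigl(F_{i,j+1}(m_s)\bigr)\qquad\text{and}\qquad 1-F_{i+1,j}(m_s)\le\varphi(1-x),
\]
which hold by definition and by Lemma \ref{lem:blue}, respectively. As $x$ approaches its supremum $E(d)$, the inequalities \eqref{eq:claim} become the red and blue inequalities for the mechanism $R_d=E(d)$.

This mechanism is thus admissible and minimizes $R_d$ at every dataset. By symmetry, the mechanism $B_d=E_{1-m}(d)$ is admissible and minimizes $B_d$ at every dataset. The two agree on $S$, so we may use the first on $B\cup S$ and the second on $R\cup S$. Every edge lies within one of these sets. The result is therefore admissible, and it has the least error everywhere.
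\end{proof}

We turn to \emph{boundary homogeneous} mechanisms, for which $B_s$ equals a single number $m$ on $\partial B$. The best split is described by the parameter of \cite[Definition 8]{DMS}, where $m$ is written $1-R_{n_B}$.

\begin{definition}\label{def:tau}
Let $a=e^\epsilon+2\delta-1$ and $b(m)=m(e^{3\epsilon}-e^\epsilon)+\delta(e^{2\epsilon}+e^\epsilon)$. For $\epsilon>0$, the \emph{transition parameter} of $m$ is
\[
\tau=\Bigl\lceil\frac1\epsilon\log\frac{a}{b(m)}\Bigr\rceil,
\]
read as $\infty$ if $b(m)=0$. For $\epsilon=0$, where $a=b(m)$, it is $\tau=-1$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $m\in[0,1]$ and $k=\max\{0,\tau+1\}$. Among the $(\epsilon,\delta)$-DP mechanisms with $B_s=m$ on $\partial B$, there is a unique optimal one. At a dataset $d\in B$ with $n=\dist(d,\partial B)<\infty$, it has
\begin{equation}\label{eq:main}
R_d=\begin{cases}
\max\{0,F_{n,0}(m)\}&\text{if } n\le k,\\
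\max\{0,F_{k,n-k}(m)\}&\text{if } n>k.
\end{cases}
\end{equation}
At $d\in R$, the same formula gives $B_d$, with $1-m$ replacing $m$ (also in $\tau$) and $n$ still the distance to $\partial B$. If $n=\infty$, the error is zero.
\end{theorem}

\begin{proof}
The constant mechanism $B_d=m$ is private, so Theorem \ref{thm:opt} applies with $S=\partial B$. It remains to evaluate the envelope, which is $0$ if $n=\infty$.

For $x\ge0$, the inequality $F_{i,j}(m)\le x$ says that $\varphi^i(m)+\varphi^j(x)\ge1$, and this persists when $i$ or $j$ grows. Hence only the splits with $i+j=n$ matter:
\[
E_m(d)=\max\{0,\,F_{0,n}(m),\,F_{1,n-1}(m),\,\dots,\,F_{n,0}(m)\}.
\]
By Lemma \ref{lem:move}, the difference $F_{i+1,j}(m)-F_{i,j+1}(m)$ between consecutive splits has the sign of $a-e^{\epsilon(i-1)}b(m)$. By Definition \ref{def:tau}, this is positive for $i<k$ and nonpositive for $i\ge k$. So the best split is $i=\min\{n,k\}$. The same computation evaluates $E_{1-m}$.
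\end{proof}

To compare with \cite{DMS}, expand the two terms of \eqref{eq:main} using \eqref{eq:iter}:
\[
F_{n,0}(m)=1-e^{\epsilon n}m-\frac{\delta(e^{\epsilon n}-1)}{e^\epsilon-1},
\qquad
F_{k,j}(m)=\frac{F_{k,0}(m)}{e^{\epsilon j}}-\frac{\delta(e^{\epsilon j}-1)}{e^{\epsilon j}(e^\epsilon-1)}.
\]
These are the expressions $R_{\mathrm{Ini}}$ and $R_{\mathrm{Ter}}$ of \cite[Definitions 9 and 10]{DMS}, where negative values are likewise replaced by zero. Thus \eqref{eq:main} is \cite[Theorem 5]{DMS}, and on a line it is \cite[Theorem 4]{DMS}. Remark \ref{rem:neg} reconciles the indexing when $\tau<-1$.

The optimal probabilities depend only on a dataset's color and its distance to $\partial B$. The boundary morphism of \cite{DMS}, which collapses the graph onto a line, preserves both; for red $d$, note that $\dist(d,\partial B)=\dist(d,\partial R)+1$. So the optimal mechanism is the pullback of the one on that line, which is \cite[Theorem 3]{DMS}.

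\begin{example}
Let $e^\epsilon=1.3$, $\delta=0.1$ and $m=0.2$, so that $\tau=1$. At distance $3$, the bounds $F_{0,3},F_{1,2},F_{2,1},F_{3,0}$ are approximately $0.183$, $0.243$, $0.255$ and $0.162$. The largest has $i=\tau+1$ and agrees with the value in \cite[Example 3]{DMS}.
\end{example}

We finish by recovering the two corollaries of \cite{DMS}, together with the variant in which both sides of the boundary are prescribed.

\begin{corollary}\label{cor:half}
If $m\ge\frac12$, then \eqref{eq:main} reduces to $R_d=\max\{0,\varphi^{-n}(1-m)\}$.
\end{corollary}

\begin{proof}
We have $b(m)\ge b(\frac12)=\frac12e^\epsilon(e^\epsilon+1)a\ge e^\epsilon a$, so $k=0$.
\end{proof}

\begin{corollary}\label{cor:two}
Prescribe $B_s=m_B$ on $\partial B$ and $R_s=m_R$ on $\partial R$, in such a way that \eqref{eq:dp} holds on the edges between them. Then an optimal private mechanism exists. Its error at $d$ is given by \eqref{eq:main}, with the value $m$ and the distance $n$ both taken from the boundary of $d$'s own color.
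\end{corollary}

\begin{proof}
By Theorem \ref{thm:main} and its version with the colors exchanged, no smaller error is possible, and \eqref{eq:dp} holds within $B$ and within $R$. The hypothesis covers the remaining edges.
\end{proof}

A mechanism is \emph{balanced} if its error is constant on $\partial B\cup\partial R$.

\begin{corollary}
Suppose that $\partial B\ne\emptyset$. Among balanced private mechanisms there is an optimal one. Its error at distance $n$ from the boundary of a dataset's own color is the positive part of $\varphi^{-n}\bigl(\frac{1-\delta}{e^\epsilon+1}\bigr)$. For $\epsilon>0$, this error is
\[
\max\left\{0,\ \frac{e^\epsilon-1-\delta(e^{\epsilon(n+1)}+e^{\epsilon n}-2)}{e^{\epsilon n}(e^\epsilon+1)(e^\epsilon-1)}\right\}.
\]
\end{corollary}

\begin{proof}
For $m_B=m_R=m$, the constraints across the boundary are $m\le\varphi(1-m)$ and $1-m\le\varphi(m)$. Their largest solution is $m=\frac{e^\epsilon+\delta}{e^\epsilon+1}\ge\frac12$. It is the best choice at every dataset, since each $F_{i,j}$ is decreasing in $m$. Apply Corollaries \ref{cor:two} and \ref{cor:half}, and then \eqref{eq:iter}.
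\end{proof}

\appendix

Two calculations were deferred. In both, $m\in[0,1]$ and $u=\varphi^i(m)\ge0$. The first, used in Theorem \ref{thm:opt}, lengthens the first piece of a split path.

\begin{lemma}\label{lem:blue}
If $x=F_{i,j}(m)\ge0$, then $1-F_{i+1,j}(m)\le\varphi(1-x)$.
\end{lemma}

\begin{proof}
We have $u=1-\varphi^j(x)\le1-x$. Since $\varphi^{-j}$ has slope $e^{-\epsilon j}\le1$,
\[
x-F_{i+1,j}(m)=e^{-\epsilon j}\bigl(\varphi(u)-u\bigr)\le\varphi(u)-u\le\varphi(1-x)-(1-x).
\]
Add $1-x$ to both ends.
\end{proof}

The second, used in Theorem \ref{thm:main}, moves the split by one step.

\begin{lemma}\label{lem:move}
We have
\[
e^{\epsilon(j+1)}\bigl(F_{i+1,j}(m)-F_{i,j+1}(m)\bigr)=(e^\epsilon-1)\bigl(1-u-\varphi(u)\bigr)=a-e^{\epsilon(i-1)}b(m).
\]
\end{lemma}

\begin{proof}
Since $\varphi^{j+1}$ has slope $e^{\epsilon(j+1)}$, the left side equals $\varphi(1-\varphi(u))-(1-u)$. Both this and the middle expression expand to $a-(e^\epsilon+1)(\varphi(u)-u)$. Finally, $\varphi(u)-u=e^{\epsilon i}(\varphi(m)-m)$ and $b(m)=e^\epsilon(e^\epsilon+1)(\varphi(m)-m)$.
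\end{proof}

\begin{remark}\label{rem:neg}
This remark concerns only the indexing in \cite{DMS} and is not used in the proofs. When $q=-\tau-1$ is positive, the formula printed there starts $R_{\mathrm{Ter}}$ at the node $q$ steps into the red side of the line, which need not exist. Example 3 and Corollary 1 of \cite{DMS} start it at the boundary instead, as we do.

If the node exists, the two readings agree. Put $y=e^\epsilon>1$. From $b(m)\ge y^{q+1}a$ and $b(m)+b(1-m)=y(y+1)a$ we get
\[
a-y^{q-2}b(1-m)\ge a(y^q-1)(y^{q-1}-1)\ge0.
\]
Lemma \ref{lem:move}, applied to $1-m$ with $i\le q-1$, then shows that $(q,0)$ is a best split at that node and that $\varphi^q(1-m)\le1$. Its probability of red is therefore $\varphi^q(1-m)$, and $n+q$ terminal steps from there give $\varphi^{-n}(1-m)=F_{0,n}(m)$.
\end{remark}

\end{document}
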